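# Approximating the Distance to Degeneracy in Contextual Linear Optimization: A Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the distance to degeneracy of a linear program can be computed in polynomial time. This distance is the acquisition criterion in margin-based active learning for contextual linear optimization. Suppose that $d$ cost coefficients are uncertain, and that the feasible region and the unit ball of the norm have linear formulations with $m$ inequalities. Under the randomized exponential time hypothesis, we prove that no polynomial-time algorithm attains the factor $d^{2/3-\epsilon}$, even when $m$ is quasi-polynomial in $d$. A classical semidefinite relaxation certifies the distance within $\mathcal O(d^{2/3}\log^{1/3}m)$, so the exponent is exact. The same reduction shows that $2/3$ is the exact exponent, in the rank of the Hessian, for approximating nonconvex quadratic programs over polytopes. It also gives a lower bound of $d^{1/3-\epsilon}$ for the $\ell_\infty$ tolerance of an optimal solution. The main step constructs an indefinite quadratic form that is large on a satisfying assignment and cancels on every small partial assignment.

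## 1. Introduction

Many operational decisions come from a linear program whose costs are predicted from features, a setting known as contextual linear optimization (CLO). A prediction is useful only if the decision it induces survives plausible prediction errors. The *distance to degeneracy* of El Balghiti et al. (2023) measures this stability. It is the norm of the smallest cost perturbation that creates a second optimal solution.

Liu et al. (2023) build an active learning algorithm, MBAL-SPO, on this quantity. Their algorithm requests a cost vector only when the distance of the current prediction is below a threshold. They evaluate the distance by enumerating feasible decisions, and show that the edges at the optimal vertex suffice. A primal-degenerate vertex can have exponentially many edges, however. They therefore ask for scalable exact evaluation or certified approximation.

We answer this question when the norm is part of the input. The distance is then the reciprocal of a bilinear maximum over two polytopes. The question thus leads to an older one: how well can a nonconvex quadratic function be optimized over a polytope? The classical algorithms have polynomial ratios (Ye 1992, Vavasis 1993), while the classical lower bound is subpolynomial (Bellare and Rogaway 1995). We are not aware of a published result that identifies the exponent. Our contributions are as follows.

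- Theorem 1, our main result, rules out the factor $d^{2/3-\epsilon}$ for the distance to degeneracy and for quadratic programs with a Hessian of rank $d$. It rules out $d^{1/3-\epsilon}$ for the fixed $\ell_\infty$ norm. The reduction does not use the PCP theorem.
- Theorem 2 shows that the exponent $2/3$ cannot be raised, through a short analysis of a standard relaxation.
- Proposition 2 identifies the factor by which a tractable acquisition rule must widen the margin.

The lower bounds assume the randomized exponential time hypothesis. They are tight in $d$, the number of uncertain coefficients or the rank. The hard instances also have quasi-polynomially many auxiliary variables, so we make no tightness claim in the total number of variables.

## 2. Motivating Example and Literature Review

We first explain why general polyhedral norms arise in label acquisition, and then discuss related work.

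### 2.1. Example Application: Routing with Polyhedral Confidence Sets

**Example 1.** A carrier routes several commodities through a network with $d$ edges. The feasible edge loads form a polytope $S\subseteq\mathbb R^d$, described through auxiliary flow variables. The carrier predicts edge costs with a linear model whose coefficients lie in a box. It retains all models whose empirical absolute-error loss is nearly minimal.

The retained coefficients form a polytope with a compact linear formulation. At a feature $x$, the differences $h(x)-h'(x)$ between retained predictions therefore form a symmetric polytope $\mathcal B$. When $\mathcal B$ is full-dimensional, it is the unit ball of a norm. If a retained prediction has distance to degeneracy greater than one in this norm, then all retained models choose the same routing, and the carrier can skip measuring the costs. ∎

### 2.2. Literature Review

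**Stability of linear programs.** The $\ell_\infty$ distance to degeneracy is the solution-based version of the tolerance of Wendell (1985). It is computable for tractable 0/1 problems (Chakravarti and Wagelmans 1998), and Friedlander (2026) studies its size under random costs. Exact evaluation at a general degenerate vertex is intractable (Hladík 2012). Xiong and Freund (2023) use the closely related LP sharpness to analyze first-order methods and also encounter edge enumeration. Wan et al. (2026) cite the cost of margin computations as a reason to adopt a different acquisition criterion.

**Norm maximization and quadratic programming.** Maximizing a norm over a polytope is NP-hard (Mangasarian and Shiau 1986), even within any constant factor (Brieden 2002). Brieden et al. (2001) obtain tight bounds for bodies given by oracles. Their lower bounds do not apply to explicit formulations. For nonconvex quadratic programs, Ye (1992) and Vavasis (1993) obtain ratios quadratic in the problem dimensions. Bellare and Rogaway (1995) rule out a ratio of $2^{\log^\delta n}$ in $n$ variables, for some $\delta>0$, unless NP has quasi-polynomial algorithms.

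**Sources of the techniques.** Dinur and Manurangsi (2018) use subexponential reductions to obtain ratios that are tight in one parameter of the instance. Our encoding combines the vector-valued constraints of Guruswami et al. (2024) with polynomial division as in Ben-Sasson and Sudan (2008). Our linear program uses local distributions in the manner of Sherali and Adams (1990), joined by short messages as in Abboud et al. (2017). Lemma 2 adapts the discrepancy arguments for set disjointness (Lee and Shraibman 2009, Sherstov 2011). The relaxation in Theorem 2 is standard (Anstreicher 2009), and its Gaussian rounding step follows Nemirovski et al. (1999).

### 2.3. Organization

Section 3 defines the computational problems. Section 4 presents the reduction, and Section 5 states its guarantees and the matching upper bound. Section 6 returns to label acquisition, and Section 7 discusses open questions. The appendices contain the proofs.

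## 3. Preliminaries

### 3.1. Distance to Degeneracy

A *formulation* of a polytope in $\mathbb R^d$ is a bounded rational system of linear inequalities, possibly with auxiliary variables, whose solution set projects onto the polytope. An instance consists of a rational cost $c$ and formulations of a feasible region $S$ and of the unit ball $\mathcal B$ of a norm. The formulations have $m$ inequalities in total, and $S$ has at least two vertices.

**Definition 1 (Distance to degeneracy).** The number $\nu_S(c)$ is the distance from $c$ to the set of cost vectors with multiple minimizers over $S$.

If $c$ has the unique minimizer $w^*$, then, by El Balghiti et al. (2023),
$$
\nu_S(c)=\min_{v\ne w^*}\frac{c^T(v-w^*)}{\|v-w^*\|_*},\tag{1}
$$
where $v$ ranges over the vertices of $S$ and $\|e\|_*=\max_{u\in\mathcal B}u^Te$. An *$\alpha$-approximation* is a number $\underline\nu$ with $\underline\nu\le\nu_S(c)\le\alpha\underline\nu$.

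**Lemma 1 (Bilinear form of the distance).** *Suppose that $0<\gamma\le c^T(v-w^*)$ for all vertices $v\neq w^*$. Then*
$$
\gamma/\nu_S(c)=\max\{|u^T(w-w^*)|:\ u\in\mathcal B,\ w\in S,\ c^T(w-w^*)\le\gamma\}.
$$

Uniqueness of $w^*$ can be tested by linear programming. Standard bounds on the bit length of vertices supply a valid $\gamma$ of polynomial length.

### 3.2. Quadratic Programs and the Complexity Assumption

Let $f$ be a quadratic function on a polytope given by $m$ inequalities, with extreme values $f_{\min}$ and $f_{\max}$. We use the measure of Vavasis (1993) and Bellare and Rogaway (1995). A feasible point $x$ is an *$\alpha$-approximation* if
$$
f(x)-f_{\min}\ge(f_{\max}-f_{\min})/\alpha .
$$
Those authors would call this a $(1-1/\alpha)$-approximation.

**Assumption 1 (Randomized exponential time hypothesis).** For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $\mathcal O(2^{\delta v})$.

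Calabro et al. (2008) show that Assumption 1 implies the same statement for formulas with at most one satisfying assignment. For any $\delta>0$, the sparsification lemma of Impagliazzo et al. (2001) writes a formula as a disjunction of $2^{\delta v}$ formulas with $\mathcal O_\delta(v)$ clauses, in time $2^{\delta v}\mathrm{poly}(v)$. This step preserves the promise. We use the resulting fact.

**Fact 1.** *Under Assumption 1, no bounded-error randomized algorithm decides in time $2^{o(n)}$ whether a 3-CNF formula with $n$ clauses and at most one satisfying assignment is satisfiable.*

**Notation.** We write $[q]=\{1,\dots,q\}$ and use $\mathbb I$ for indicators. The domain of a partial function $a$ is $\operatorname{dom}a$.

## 4. Cancellation-Based Reduction

We describe the geometry of the hard instance before giving its construction.

### 4.1. Illustration and Motivation

The instance has $d=k^3$ coordinates, arranged in $k$ groups of size $k^2$. A satisfying assignment produces a feasible sign vector. Any linear relaxation also contains spurious points. Up to lower-order factors, ours are sums of two kinds of vectors:

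- A *frozen* vector comes from a small partial assignment. It has entries $0,\pm1$ and is supported on very few groups.
- A *diffuse* vector has Euclidean norm at most one in every group.

The inner product of a diffuse vector with either kind is at most $k$. Two frozen vectors can have inner product $k^2$. We remove this larger term by attaching a sign to each coordinate. The signs have a large total, yet they cancel on the coordinates determined by any small partial assignment. The signed form is then about $k^3$ on a satisfying assignment and about $k$ on spurious points. The ratio is $k^2=d^{2/3}$.

### 4.2. Building Blocks

The signs come from the following experiment. Fix integers $p,r\ge1$, and set
$$
q=2^r,\qquad \Delta=(p\,6^p)^{2p}\,r,\qquad \Omega=[q]^\Delta .
$$
A *slice* is a subset of $\Omega$ obtained by fixing one coordinate. Draw a uniform $r$-element set $R\subseteq[\Delta]$ and a uniform nonempty set $B\subseteq R$. Draw $p$ points of $\Omega$ that share uniform values on $B$ and have independent uniform values elsewhere. Let $T$ be the set of these points, and let $\sigma=(-1)^{|B|-1}$.

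**Lemma 2 (Cancellation).** *The set $T$ always lies in a slice, and $\mathbb E\sigma=1/(q-1)$. For every $A\subseteq\Omega$,*
$$
\Big|(q-1)\,\mathbb E\big[\sigma\,\mathbb I\{T\subseteq A\}\big]-(|A|/|\Omega|)^p\Big|\le q^{-p}.
$$

Thus a signed distribution on tuples inside slices imitates $p$ independent points.

The second lemma spreads an assignment over a set $\mathcal V$ of $V$ *sites*. Each site receives a matrix, called its *symbol*. For a subspace $\mathcal C\subseteq(\mathbb F^{30g})^{\mathcal V}$, let $\mathcal C^\lambda$ be the set of arrays in $(\mathbb F^{30g\times\lambda})^{\mathcal V}$ whose $\lambda$ columns all belong to $\mathcal C$.

**Lemma 3 (Encoding).** *Let $\varphi$ be a 3-CNF formula with $n$ clauses and at most one satisfying assignment. Suppose that $4g\le V$ and $g^2\le n$, and set $\lambda=\lceil n/g^2\rceil$. In time polynomial in $n$ and $V$, one can construct a field $\mathbb F$ with $|\mathbb F|\le2V$, a subspace $\mathcal C$, and membership tests for sets $\Sigma_s\subseteq\mathbb F^{30g\times\lambda}$, $s\in\mathcal V$, with the following properties.*

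*(a) Two elements of $\mathcal C$ that agree on $4g$ sites are equal.*

*(b) If $\varphi$ is satisfiable, some $x^*\in\mathcal C^\lambda$ has $x^*_s\in\Sigma_s$ at every site.*

*(c) If $x\in\mathcal C^\lambda$ has $x_s\in\Sigma_s$ at $4g$ sites, then $\varphi$ is satisfiable and $x=x^*$.*

A *partial word* $a$ assigns a symbol $a_s\in\Sigma_s$ to each site of a set $\operatorname{dom}a\subseteq\mathcal V$.

### 4.3. The Reduction

Fix an integer $p\ge4$. Throughout, $n$ is sufficiently large in terms of $p$. Let $\tau$ be the least power of two that is at least $\ln^2n$. Take $q=\tau^p$ in Lemma 2, and define
$$
t_0=\lceil n^{1/10}\rceil,\qquad t=pt_0,\qquad k=q^t,\qquad L=k^{1/p}=\tau^t=q^{t_0},\qquad d=k^3 .
$$
The sites form $t$ *layers*, $\mathcal V=[t]\times\Omega$. Since $q^\Delta=\exp(\mathcal O((\log\log n)^2))$, we have $V=n^{1/10+o(1)}$. Set $\eta=\tau/q$ and $g=\eta V/4$. A set of sites is *small* if it has at most $\eta V=4g$ elements. The number $L$ exceeds every fixed power of $n$ and absorbs all lower-order factors.

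**Algorithm 1 (From a formula to a polytope).**

1. Apply Lemma 3 to $\varphi$.
2. Independently for each $j\in[k^2]$, run the experiment of Lemma 2 independently in each of the first $t_0$ layers. Let $T_j$ be the union of the resulting sets and $\sigma_j$ the product of the signs.
3. For $u\in[q]^t$, let $E_u=\{(i,\omega)\in\mathcal V:\omega_1=u_i\}$ and $T_{uj}=E_u\cup T_j$.
4. A *block* is the union of some $E_u$ with one slice from each of the first $t_0$ layers. For each $(u,j)$, fix a block $I_{uj}\supseteq T_{uj}$ formed from $E_u$.
5. For each $(u,j)$, draw an independent uniformly random function $\chi_{uj}:\prod_{s\in T_{uj}}\Sigma_s\to\{\pm1\}$.
6. Set $\ell=10V\log_2k$. Form a linear system whose variables describe the following probability distributions, for every block $I$ and every matrix $H\in\mathbb F^{\lambda\times\ell}$:
   - a distribution $\mu_I$ on $\prod_{s\in I}\Sigma_s$;
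   - a distribution $\pi_H$ on $\mathcal C^\ell$;
   - a coupling of $x\sim\mu_I$ and $z\sim\pi_H$ under which $z_s=x_sH$ for all $s\in I$.
7. Return the polytope $Y\subseteq[-1,1]^d$ of all vectors $y_{uj}=\mathbb E_{x\sim\mu_{I_{uj}}}\chi_{uj}(x|_{T_{uj}})$ arising from solutions of this system, together with the form
$$
\beta(y,y')=\sum_{u,j}\sigma_j\,y_{uj}\,y'_{uj}.
$$

The system never describes all symbols jointly. It does describe all their hashes $x_sH$ jointly, which is affordable because the hashes are short.

## 5. Guarantees and Analysis for the Reduction

We first describe every feasible point of $Y$. We then derive the lower bounds and show that the exponent $2/3$ is attained.

### 5.1. Structure of Feasible Points

For a partial word $a$, let $\chi_{uj}(a)=\chi_{uj}(a|_{T_{uj}})$ if $T_{uj}\subseteq\operatorname{dom}a$, and let $\chi_{uj}(a)=0$ otherwise. This defines a vector $\chi(a)\in\mathbb R^d$. We write $y_u=(y_{uj})_j$ for group $u$ of a vector $y$.

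**Lemma 4 (Decomposition).** *With probability $1-o(1)$, every $y\in Y$ can be written as*
$$
y=\theta\chi(x^*)+y^{\rm f}+y^{\rm d},\qquad 0\le\theta\le1 .
$$
*Here $y^{\rm f}$ is a convex combination of vectors $\chi(a)$ with $\operatorname{dom}a$ small, and $\|y^{\rm d}_u\|_2\le L^2$ for every $u$. The first term is absent if $\varphi$ is unsatisfiable.*

Lemmas 2 and 4 together yield the gap.

**Proposition 1 (Gap).** *Algorithm 1 runs in time $\exp(\mathcal O(n/\log n))$. With probability $1-o(1)$, its output satisfies the following.*

*(a) If $\varphi$ is satisfiable, then $y^*=\chi(x^*)$ lies in $Y$, and $\beta(y^*,y^*)\ge k^3/(2L)$ and $\|y^*\|_1=k^3$.*

*(b) If $\varphi$ is unsatisfiable, then $|\beta(y,y')|\le2kL^4$ and $\|y\|_1\le2k^2L^2$ for all $y,y'\in Y$.*

*(c) In both cases, $\beta(y,y)\ge-3kL^5$ for all $y\in Y$.*

Part (c) is needed for quadratic programming. Without it, a point of value zero could be a good approximation merely because the minimum is very negative.

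### 5.2. Hardness of Approximation

**Theorem 1 (Lower bounds).** *Suppose that Assumption 1 holds, and fix $\epsilon>0$. No bounded-error randomized polynomial-time algorithm computes any of the following:*

*(a) a $d^{2/3-\epsilon}$-approximation for quadratic programs over polytopes whose Hessian has rank at most $d$;*

*(b) a $d^{2/3-\epsilon}$-approximation of $\nu_S(c)$ for $S,\mathcal B\subseteq\mathbb R^d$;*

*(c) a $d^{1/3-\epsilon}$-approximation of $\nu_S(c)$ when $\mathcal B=[-1,1]^d$.*

*All three statements hold even on instances with $m\le\exp((\ln d)^{10})$.*

Because $\log m$ is polylogarithmic in $d$ on these instances, allowing any fixed power of $\log m$ in the ratio does not change the conclusion.

### 5.3. A Matching Certificate

**Theorem 2 (Upper bounds).** *With $\alpha=\mathcal O(d^{2/3}\log^{1/3}m)$, an $\alpha$-approximation of $\nu_S(c)$ can be computed in deterministic polynomial time. An $\alpha$-approximation for a quadratic program over a polytope, with Hessian of rank at most $d$, can be computed in randomized polynomial time.*

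The algorithm solves two semidefinite programs and does not enumerate edges. Theorems 1 and 2 together identify the exponent $2/3$ for both problems.

## 6. Label Complexity of Tractable Margin Rules

An acquisition rule receives an instance, a prediction $\hat c$, and a threshold $b>0$. It has *width* $\alpha$ if it acquires the label whenever $\nu_S(\hat c)<b$ and rejects whenever $\nu_S(\hat c)\ge\alpha b$. The rule in MBAL-SPO has width one. Following Liu et al. (2023), let $\Psi(b)=\mathbb P(\nu_S(h^*(X))\le b)$ for a fixed optimal predictor $h^*$.

**Proposition 2 (Width of tractable rules).**

*(a) There is a polynomial-time rule of width $\mathcal O(d^{2/3}\log^{1/3}m)$. Under Assumption 1, there is none of width $d^{2/3-\epsilon}$.*

*(b) Suppose that $\|h(x)-h^*(x)\|<b$ for all $x$. A rule of width $\alpha$, applied to $h(X)$, rejects only when $h$ and $h^*$ induce the same decision. It acquires a label with probability at most $\Psi((\alpha+1)b)$.*

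Under the margin condition $\Psi(b)\le(b/\bar b)^\kappa$, the certificate of Theorem 2 multiplies this acquisition bound by $\mathcal O(d^{2\kappa/3}\log^{\kappa/3}m)$. The dependence on $b$ is unchanged.

## 7. Conclusions and Future Directions

We identified the exponent $2/3$ for approximating the distance to degeneracy in a general polyhedral norm, and for nonconvex quadratic programming in terms of rank. Three questions remain. The first is the exact exponent for the $\ell_\infty$ norm, where we prove only the lower bound $1/3$. The second is whether the exponent $2/3$ persists without auxiliary variables, or under the weaker assumption $\mathrm P\ne\mathrm{NP}$. The third is which structured feasible regions admit better certificates for the confidence sets in Example 1.

## Appendix A. Proofs for the Building Blocks

**Proof of Lemma 1.** Put $e_v=(v-w^*)/c^T(v-w^*)$. Write a point of $S$ as a convex combination of vertices. If its cost exceeds that of $w^*$ by at most $\gamma$, it lies in $w^*+\gamma\operatorname{conv}(\{0\}\cup\{e_v\}_v)$. Conversely, $w^*+\gamma e_v$ lies on the segment from $w^*$ to $v$. The maximum is therefore $\gamma\max_v\|e_v\|_*$, and (1) applies. ∎

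**Proof of Lemma 2.** The points of $T$ agree on the nonempty set $B$, so $T$ lies in a slice. There are $q-1$ choices of $B$, and their signs sum to one. This gives $\mathbb E\sigma$.

Let $f=\mathbb I_A$, and let $P_Bf$ be its conditional expectation given the coordinates in $B$. Given $B$, the probability that $T\subseteq A$ is $\mathbb E(P_Bf)^p$. Since $P_\emptyset f=|A|/|\Omega|$, we must bound the absolute value of
$$
\mathbb E_R\sum_{B\subseteq R}(-1)^{|B|}\,\mathbb E(P_Bf)^p.\tag{2}
$$
Use the Efron–Stein decomposition $f=\sum_Jf_J$, where $f_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}P_{J'}f$. Its terms are orthogonal and satisfy $|f_J|\le2^{|J|}$ and $P_Bf=\sum_{J\subseteq B}f_J$. Let $f^{\rm lo}$ be the sum of the terms with $|J|<r/p$, and let $f^{\rm hi}=f-f^{\rm lo}$.

Expression (2) vanishes when $f$ is replaced by $f^{\rm lo}$. Indeed, the coefficient of $f_{J_1}\cdots f_{J_p}$ is the sum of $(-1)^{|B|}$ over $\bigcup_iJ_i\subseteq B\subseteq R$. This sum is zero because the union has fewer than $r$ elements.

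For $B\subseteq R$, both $|P_Bf|$ and $|P_Bf^{\rm lo}|$ are at most $3^r$. Hence
$$
\mathbb E\big|(P_Bf)^p-(P_Bf^{\rm lo})^p\big|\le p\,3^{r(p-1)}\|P_Bf^{\rm hi}\|_{L^2}\le p\,3^{r(p-1)}\|P_Rf^{\rm hi}\|_{L^2}.
$$
Since $\mathbb P(J\subseteq R)\le(r/\Delta)^{|J|}$, orthogonality gives $\mathbb E_R\|P_Rf^{\rm hi}\|_{L^2}^2\le(r/\Delta)^{r/p}$. Thus the absolute value of (2) is at most
$$
2^rp\,3^{r(p-1)}(r/\Delta)^{r/(2p)}\le(p\,3^p)^r(p\,6^p)^{-r}=q^{-p}.\qquad∎
$$

**Proof of Lemma 3.** Choose a prime field with $V\le|\mathbb F|\le2V$, and identify the sites with distinct field elements.

*A system with $g$ matrix unknowns.* Divide the clauses into $g$ parts, each with at most $g\lambda$ clauses. Introduce one unknown for each occurrence of a variable, and join consecutive occurrences of the same variable by a link. A part has at most $3g\lambda$ occurrences and meets at most $6g\lambda$ links.

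Part $i$ receives a matrix $U_i\in\mathbb F^{10g\times\lambda}$. Its first $3g$ rows hold its occurrences. For each pair of parts, allocate one entry to each link between them and pack these entries into rows, of which at most one is incomplete. Store these rows in both matrices. Each part uses at most $6g+g$ such rows.

Require the two copies of each shared row to be equal. Within part $i$, impose the following equations:

- every occurrence is Boolean, and every clause holds;
- every link entry equals the occurrence at its end in this part;
- the two ends of every internal link are equal;
- every unused entry is zero.

These are at most $20g\lambda$ equations of degree at most three. Write them as $P_i(U_i)=0\in\mathbb F^{20g\times\lambda}$. Solutions of the whole system correspond bijectively to satisfying assignments.

*Polynomial encoding.* Let $P(s,\cdot)$ have degree less than $g$ in $s$ and satisfy $P(i,\cdot)=P_i$ for $i\in[g]$. Let $v(s)=\prod_{i\in[g]}(s-i)$.

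Define $\mathcal C$ as the set of evaluations on $\mathcal V$ of pairs $(U,W)\in\mathbb F[s]^{10g}\times\mathbb F[s]^{20g}$ such that $\deg U<g$, $\deg W<3g$, and $U(1),\dots,U(g)$ satisfy the shared-row equalities. Set
$$
\Sigma_s=\{(U,W)\in\mathbb F^{10g\times\lambda}\times\mathbb F^{20g\times\lambda}:P(s,U)=v(s)W\}.
$$
The degree bounds give (a).

For (b), interpolate the solution $U_1,\dots,U_g$ by a matrix polynomial $U$ of degree less than $g$. Then $P(s,U(s))$ has degree less than $4g$ and vanishes on $[g]$. Dividing it by $v$ gives $W$.

For (c), the polynomial $P(s,U(s))-v(s)W(s)$ has degree less than $4g$ and has $4g$ roots, so it is zero. Evaluating it on $[g]$ shows that $U(1),\dots,U(g)$ solve the system. Uniqueness of the solution determines $U$, and hence $W$. ∎

## Appendix B. Proofs for the Lower Bounds

### B.1. Properties of the Random Construction

Each $u$ has at most $(q\Delta)^{t_0}\le L^2$ blocks, and each block has at most $2V/q$ sites. A symbol has $\mathcal O(n/g)$ field entries, and $V/g\le4q$. The number of partial words is therefore at most $e^{n^2}$.

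Let $A$ be small, and let $\alpha_i$ be its density in layer $i$, so that $\sum_i\alpha_i\le\eta t$. The inequality of arithmetic and geometric means gives
$$
\#\{u:E_u\subseteq A\}\le\prod_{i\le t}(q\alpha_i)\le(q\eta)^t=L.\tag{3}
$$
Together with Lemma 2, it also gives
$$
\big|\mathbb E[\sigma_j\mathbb I\{T_j\subseteq A\}]\big|\le\prod_{i\le t_0}(\alpha_i+1/q)^p\le(p\eta+1/q)^t=\frac{(p\tau+1)^t}{k}\le\frac{L^2}{k}.\tag{4}
$$

Consider a sequence $(x^i,A^i)_{i\in[k^2]}$, where the $x^i$ are partial words with a common domain $I$ and $A^i\subseteq I$. Call it *separated* if $x^i_s\ne x^{i'}_s$ whenever $i\ne i'$ and $s\in I\setminus A^i$.

**Lemma 5.** *With probability $1-o(1)$, the following statements hold.*

*(a) $\sum_j\sigma_j\ge k^2/(2L)$.*

*(b) For all $u$ and all partial words $a,a'$ with $\operatorname{dom}a$ small, $|\sum_j\sigma_j\chi_{uj}(a)\chi_{uj}(a')|\le2kL^2$.*

*(c) For all $u$ and all separated sequences, the vector with entries $Z_j=\sum_i\chi_{uj}(x^i)\mathbb I\{T_{uj}\not\subseteq A^i\}$ satisfies $\|Z\|_2\le4nk^2$.*

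**Proof of Lemma 5.** The signs $\sigma_j$ are independent with mean $(q-1)^{-t_0}\ge1/L$. Hoeffding's inequality proves (a).

For (b), fix $u,a,a'$. Let $A$ be the set on which $a$ and $a'$ are both defined and agree. This set is small. The $k^2$ summands are independent and lie in $[-1,1]$. Averaging first over $\chi_{uj}$ shows that each has mean $\mathbb I\{E_u\subseteq A\}\,\mathbb E[\sigma_j\mathbb I\{T_j\subseteq A\}]$. By (4), the sum has mean at most $kL^2$ in absolute value. It deviates from its mean by $kL^2$ with probability at most $2e^{-L^4/2}$. A union bound over at most $ke^{2n^2}$ choices proves (b).

For (c), condition on the sets $T_j$, and fix $u$ and a separated sequence. The nonzero terms of $Z_j$ evaluate $\chi_{uj}$ at distinct arguments. Thus the $Z_j$ are independent, and each is a sum of at most $k^2$ independent signs. Consequently, $\mathbb E\exp(Z_j^2/(4k^2))\le\sqrt2$, and
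$$
\mathbb P(\|Z\|_2>4nk^2)\le2^{k^2/2}e^{-4n^2k^2}.
$$
There are at most $ke^{2n^2k^2}$ choices of $u$ and the sequence, so a union bound applies. ∎

### B.2. Decomposition and Gap

**Proof of Lemma 4.** Work on the event of Lemma 5, and fix any solution of the linear system, with image $y$.

*Lists of likely symbols.* Let $\mathcal L_s$ contain each symbol that has probability at least $k^{-6}$ at site $s$ under some $\mu_I$. Add $x^*_s$ if $\varphi$ is satisfiable. Then $\mathcal L_s\subseteq\Sigma_s$ and $|\mathcal L_s|\le k^7L^2+1\le k^8$.

*Choice of a hash.* We claim that some $H$ has the following three properties.

1. If a partial word $a$ uses only listed symbols and $aH$ extends to an element of $\mathcal C^\ell$, then $a$ extends to an element of $\mathcal C^\lambda$.
2. Multiplication by $H$ is injective on every list.
3. For every block $I$, with probability at least $1-1/(2k)$ over $x\sim\mu_I$, no unlisted symbol $x_s$ has $x_sH\in\mathcal L_sH$.

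Choose $H$ uniformly. Suppose that $a$ does not extend. Then some linear functional vanishes on the restriction of $\mathcal C$ to $\operatorname{dom}a$, but not on every column of $a$. It vanishes on all columns of $aH$ with probability $|\mathbb F|^{-\ell}\le k^{-10V}$. Similarly, two distinct symbols have the same hash with probability at most $k^{-10V}$.

By union bounds, and Markov's inequality for property 3, the total failure probability is at most
$$
\big[(k^8+1)^V+Vk^{16}+(kL^2)(2k)(Vk^8)\big]k^{-10V}<1.
$$
Fix a matrix $H$ with all three properties.

*The frozen part.* For $z\in\mathcal C^\ell$, let $a(z)$ assign to site $s$ the listed symbol with hash $z_s$, whenever one exists. By property 2, this is well defined.

Suppose that $\operatorname{dom}a(z)$ is not small. Property 1 and Lemma 3(c) show that $\varphi$ is satisfiable and that $a(z)$ is a restriction of $x^*$. Then $z$ and $x^*H$ agree on more than $4g$ sites, so they are equal by Lemma 3(a). All symbols of $x^*$ are listed, so $a(z)=x^*$. Consequently,
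$$
\mathbb E_{z\sim\pi_H}\chi(a(z))=\theta\chi(x^*)+y^{\rm f},
$$
where $\theta=\mathbb P(a(z)=x^*)$. The vector $y^{\rm f}$ has the required form, with the remaining weight $\theta$ placed on the empty word.

*The diffuse part.* For $x\sim\mu_I$, let $A(x)$ be the set of sites carrying listed symbols. Use the coupling of $\mu_I$ and $\pi_H$. With probability at least $1-1/(2k)$, the restriction of $a(z)$ to $I$ equals the restriction of $x$ to $A(x)$. Hence
$$
y_{uj}=\mathbb E\chi_{uj}(a(z))+\underbrace{\mathbb E_{x\sim\mu_{I_{uj}}}\big[\chi_{uj}(x)\mathbb I\{T_{uj}\not\subseteq A(x)\}\big]}_{\psi_{uj}}+e_{uj},\qquad|e_{uj}|\le1/k.
$$

Fix $u$ and one of its blocks $I$. Draw $k^2$ independent words $x^i\sim\mu_I$, and put $A^i=A(x^i)$. Every unlisted symbol has probability less than $k^{-6}$. The sequence therefore fails to be separated with probability at most $k^4Vk^{-6}\le1/k$.

The vector $Z$ of Lemma 5(c) always satisfies $\|Z\|_2\le k^3$. It follows that $\|\mathbb EZ\|_2/k^2\le4n+1$. The entries $\psi_{uj}$ with $I_{uj}=I$ form a subvector of $\mathbb EZ/k^2$. Summing squares over at most $L^2$ blocks gives $\|\psi_u\|_2\le(4n+1)L$.

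Since $\|e_u\|_2\le1$, the vector $y^{\rm d}=\psi+e$ satisfies $\|y^{\rm d}_u\|_2\le L^2$. ∎

**Proof of Proposition 1.** *Size.* We bound the logarithms of the three large index sets.

- For words on a block, the logarithm is $\mathcal O((V/q)(n/g)\log n)=\mathcal O(n\log n/\tau)$.
- For $\mathcal C^\ell$, it is $\mathcal O(gV\ell\log n)\le n^{2/5+o(1)}$.
- For the matrices $H$, it is $\mathcal O(\lambda\ell\log n)$, where $\lambda\ell=\mathcal O(n\log q/(\eta^2q^\Delta))=\mathcal O(n/\tau)$.

Also, $\log k=n^{1/10+o(1)}$. The system can therefore be written in time $\exp(\mathcal O(n/\log n))$.

*Part (a).* Point masses at the restrictions of $x^*$ and at $x^*H$ solve the linear system. Thus $y^*\in Y$. Its entries are signs, so $\|y^*\|_1=k^3$. By Lemma 5(a), $\beta(y^*,y^*)=k\sum_j\sigma_j\ge k^3/(2L)$.

*Parts (b) and (c).* By (3), a vector $\chi(a)$ with small domain is supported on at most $L$ groups. In each group it has Euclidean norm at most $k$. Lemma 5(b) and the Cauchy–Schwarz inequality give, for any $y,y'\in Y$,
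$$
|\beta(y^{\rm f},y'^{\rm f})|\le2kL^3,\qquad|\beta(y^{\rm f},y'^{\rm d})|\le kL^3,\qquad|\beta(y^{\rm d},y'^{\rm d})|\le kL^4 .
$$
If $\varphi$ is unsatisfiable, then $|\beta(y,y')|\le4kL^3+kL^4\le2kL^4$. Moreover, $\|y\|_1\le Lk^2+k\cdot kL^2\le2k^2L^2$. This proves (b), and (c) in the unsatisfiable case.

If $\varphi$ is satisfiable, the same arguments give $|\beta(y^{\rm f},y^*)|\le2kL^3$ and $|\beta(y^{\rm d},y^*)|\le k^2L^2$. Therefore
$$
\beta(y,y)\ge\frac{\theta^2k^3}{2L}-2\theta k^2L^2-8kL^3-kL^4 .
$$
The first two terms sum to at least $-2kL^5$ for every $\theta$, which proves (c). ∎

### B.3. Hardness

**Proof of Theorem 1.** Fix $p\ge4$ with $2/p<\epsilon$, and run Algorithm 1. If $Y$ is empty, then $\varphi$ is unsatisfiable. Otherwise, we show that each of the three approximations decides $\varphi$ on the event of Proposition 1. The total running time is $2^{o(n)}$, which contradicts Fact 1. The size restriction holds because $\ln m\le n\le t^{10}\le(\ln d)^{10}$.

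(a) Maximize $f=\beta(y,y)$ over the linear system. The Hessian has rank at most $d$. If $\varphi$ is satisfiable, an $\alpha$-approximation has value at least
$$
\frac{f_{\max}}{\alpha}+\Big(1-\frac1\alpha\Big)f_{\min}\ge\frac{k^3}{2L\alpha}-3kL^5 .
$$
For $\alpha\le k^2/(12L^6)=d^{2/3-2/p}/12$, this is at least $3kL^5$. If $\varphi$ is unsatisfiable, every value is at most $2kL^4$.

(b) Let $S=\operatorname{conv}(\{0\}\cup(Y\times\{1\}))\subseteq\mathbb R^{d+1}$, and let $c$ be the last unit vector. A formulation of $S$ is obtained by giving all the distributions a common total mass in $[0,1]$. The unique optimum is zero, and (1) gives
$$
1/\nu_S(c)=\max_{y\in Y}\|(y,1)\|_*.\tag{5}
$$
Let $Y_0=\operatorname{conv}(\{0\}\cup Y)$, and let $D$ be the diagonal matrix of $\beta$. Take
$$
\mathcal B=\{(D(y'-y''),0)+e:\ y',y''\in Y_0,\ \|e\|_\infty\le1/(d+1)\}.
$$
This polytope is symmetric and full-dimensional, and it has a formulation of comparable size. By (5) and Proposition 1,
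$$
\nu_S(c)\le\frac{2L}{k^3}\ \text{ if $\varphi$ is satisfiable},\qquad\nu_S(c)\ge\frac1{5kL^4}\ \text{ otherwise}.\tag{6}
$$
The ratio $k^2/(10L^5)$ exceeds $(d+1)^{2/3-\epsilon}$.

(c) Use the same $S$ and $c$. The dual norm in (5) is now $\ell_1$. The right side of (5) is at least $k^3$ in the satisfiable case and at most $3k^2L^2$ otherwise. The ratio $k/(3L^2)$ exceeds $(d+1)^{1/3-\epsilon}$. ∎

## Appendix C. Proofs for the Certificate and Label Acquisition

**Proof of Theorem 2.** Consider first a quadratic program. After passing to the affine hull, assume that the polytope is full-dimensional and is not a point. Write it as $\{x:a_i^T(1,x)\ge0,\ i\in[m]\}$, with no zero rows. Every nonzero vector of the cone $K=\{z:a_i^Tz\ge0,\ i\in[m]\}$ is a positive multiple of some $(1,x)$ with $x$ feasible.

Fix a feasible $x_0$, and write $f(x)-f(x_0)=(1,x)^TM(1,x)$ with $M$ symmetric. Its rank is at most $d+2$. Let $F=\max|f-f(x_0)|$. For feasible $z=(1,x)$ and $z'=(1,x')$ with midpoint $\bar z$,
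$$
z^TMz'=2\bar z^TM\bar z-\tfrac12z^TMz-\tfrac12z'^TMz'.\tag{7}
$$
In particular, $|z^TMz'|\le3F$. Define
$$
F_{\rm sdp}=\max\{|\operatorname{tr}(MZ)|:\ Z\succeq0,\ Z_{00}=1,\ a_i^TZa_j\ge0\ \text{for all }i,j\}.
$$
Rank-one matrices show that $F_{\rm sdp}\ge F$.

The feasible set is bounded, because the $a_i$ span the space and the first unit vector $e_0$ is a strictly positive combination of them. The moment matrix of a simplex in the interior of the polytope is strictly feasible. The corresponding outer and inner radii have polynomial bit length, and $F$ is either zero or at least $2^{-\mathrm{poly}}$. The ellipsoid method (Grötschel et al. 1988), applied to both signs of the objective, therefore finds a feasible $Z$ with $|\operatorname{tr}(MZ)|\ge F_{\rm sdp}/2$.

*Feasible points from $Z$.* Write $Z=GG^T$, $Q=G^TMG$, and $e=G^Te_0$, so that $\|e\|_2=1$. Each $Za_i$ lies in $K$. If its first coordinate is zero, then $G^Ta_i=0$, and we discard $i$. Otherwise, let $b_i$ be the positive multiple of $G^Ta_i$ with $e^Tb_i=1$. Then $Gb_i$ is a feasible point in homogeneous coordinates.

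For any vector $\zeta$, put
$$
N(\zeta)=\max_i|b_i^T\zeta|,\qquad\zeta^\pm=N(\zeta)e\pm\zeta .
$$
The two vectors $G\zeta^\pm$ lie in $K$, and their first coordinates sum to $2N(\zeta)$. Call their normalizations, when nonzero, the *points of $\zeta$*. Note that $\zeta=(\zeta^+-\zeta^-)/2$.

Let $v$ be the largest value of $|z^TMz'|$ over pairs chosen from the points $Gb_i$ and the points of the vectors $Qb_i$. Then
$$
N(Qb_i)\le v,\qquad\|Qb_i\|_2^2=b_i^TQ(Qb_i)\le vN(Qb_i)\le v^2.\tag{8}
$$

*Gaussian step.* Let $\xi$ be a standard Gaussian vector, and let $|Q|=(Q^2)^{1/2}$. Add the points of $Q\xi$ and $|Q|\xi$, and let $\hat v\ge v$ be the new maximum. Then
$$
\xi^T|Q|^3\xi=(Q\xi)^TQ(|Q|\xi)\le\hat v\,N(Q\xi)\,N(|Q|\xi).
$$
By the Paley–Zygmund inequality, the left side is at least $\frac12\operatorname{tr}|Q|^3$ with probability at least $1/12$. By (8), both values of $N$ are at most $v\sqrt{2\ln(96m)}$, except with probability $1/24$. Hence, with probability at least $1/24$, we have $\operatorname{tr}|Q|^3\le4\hat v^3\ln(96m)$. Hölder's inequality then gives
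$$
|\operatorname{tr}(MZ)|=|\operatorname{tr}Q|\le\Gamma\hat v,\qquad\Gamma=(d+2)^{2/3}(4\ln(96m))^{1/3}.\tag{9}
$$

*Conclusions.* Since $\hat v\le3F$ always, the number $\bar F=2|\operatorname{tr}(MZ)|$ satisfies $F\le\bar F\le6\Gamma F$. Its computation is deterministic. Apply this to the bilinear function in Lemma 1, with $x_0$ chosen so that $u=0$. The Hessian has rank at most $2d$, and $F=\gamma/\nu_S(c)$. Thus $\gamma/\bar F$ is the required approximation. If $c$ has multiple minimizers, return zero.

For a general quadratic program, (7) and (9) produce a feasible $x$ with $|f(x)-f(x_0)|\ge F/(6\Gamma)$. Since $f_{\max}-f_{\min}\le2F$, the better of $x$ and $x_0$ is a $12\Gamma$-approximation. Repetition raises the success probability. Computing with polynomially many bits, and moving the points slightly toward an interior point to preserve feasibility, changes only the constant. ∎

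**Proof of Proposition 2.** For (a), acquire the label exactly when the certificate of Theorem 2 is less than $b$. This rule has the stated width. Conversely, apply a rule of width $(d+1)^{2/3-\epsilon}$ to the instance in (6), with $b=4L/k^3$. Its width is at most $k^2/(20L^5)$, so it acquires the label exactly when $\varphi$ is satisfiable. This contradicts Fact 1.

For (b), rejection implies $\nu_S(h(x))\ge b>\|h(x)-h^*(x)\|$. By (1), the minimizer for $h(x)$ is then also the unique minimizer for $h^*(x)$. Acquisition implies $\nu_S(h(x))<\alpha b$. Since $\nu_S$ is 1-Lipschitz, it follows that $\nu_S(h^*(x))<(\alpha+1)b$. Taking probabilities gives the bound. ∎
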